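# SHARP DIMENSION LIMITS FOR THE ADAPTIVE LASSO IN ARDL MODELS WITH HETEROSKEDASTIC INNOVATIONS

Claude

*Autonomous unpublished manuscript*

JEL: C22, C55.

Keywords: ARDL, GARCH, adaLASSO, oracle property, heavy tails, high dimensions.

**Abstract:** We study the adaptive LASSO, with weights from an initial LASSO, in ARDL models whose innovations have $2d$ moments. When the model has a fixed number of fixed non-zero coefficients, the estimator is sign consistent and oracle efficient with $T^a$ candidate regressors for every $a<\min(2d,3d-4)$. The exponent obtained by Medeiros and Mendes (2017) is $(d-1)/4$. Ours cannot be increased, whatever rule selects the two penalties. We also allow growing models and vanishing coefficients, and for $d\le4$ we find the exact exponent over a range of such models.

## 1. Introduction

We ask how many candidate regressors the adaptive LASSO (adaLASSO) of Zou (2006) can handle in an autoregressive distributed lag (ARDL) model with conditionally heteroskedastic errors. The sample size is $T$, there are $n=T^a$ candidates, and the innovations have $2d$ moments.

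Building on Medeiros and Mendes (2016), Medeiros and Mendes (2017, henceforth MM) proved sign consistency and oracle efficiency for $a<(d-1)/4$. The largest exponents we know of under marginal moment bounds alone are those of Han and Tsay (2020), for the plain LASSO under functional dependence. For $d>2$ they obtain consistency when $a<d-1$. With an irrepresentable condition they obtain sign consistency, without efficiency, when $a<2d-2$. The bounds of Babii et al. (2022) and Adamek et al. (2023) allow other forms of dependence and do not go beyond $d-1$. The exponential dimensions in Wong et al. (2020) and Masini et al. (2022) require all moments.

We show that the exact exponent for the estimator of MM is $\min(2d,3d-4)$. The table compares the results for a fixed number of fixed non-zero coefficients.

| Result | Conclusion | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|
| MM | oracle property | 1/2 | 3/4 | 5/4 |
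| Han and Tsay | consistency | 2 | 3 | 5 |
| Han and Tsay, irrepresentable designs | correct signs | 4 | 6 | 10 |
| This paper (sharp) | oracle property | 5 | 8 | 12 |

The usual LASSO analysis takes a penalty larger than every score $|\sum_tx_{tj}\varepsilon_t|$. It cannot pass $a=2d-2$, because the largest score can then exceed $T$, and so large a penalty removes the relevant regressors. We instead let irrelevant regressors with large spikes enter the first step. We prove that their effect is local in time and that the second step removes them.

Several ingredients are borrowed. Lecué and Mendelson (2014) showed that spiky columns defeat basis pursuit once $n$ is of order $T^{2d}$, and our obstruction at $a=2d$ adapts their construction. Such columns behave like the outlier dummies of She and Owen (2011). Comparison with a noiseless LASSO appears in van de Geer (2018), and our second step uses a primal–dual witness (Wainwright, 2009). The localization lemma is modelled on Caccioppoli's energy inequality (Giaquinta, 1983). To our knowledge, its use for the LASSO, the attainment of the exponent, and the obstruction at $3d-4$ are new.

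Section 2 gives the assumptions and Section 3 the theorems. Section 4 describes the designs on which the estimator fails, and Section 5 concludes. The proofs are in the appendices.

## 2. Model and Main Assumptions

Let
$$y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\sum_{i=0}^q\theta_{0i}'z_{t-i}+\varepsilon_t=\beta_0'x_t+\varepsilon_t,\tag{1}$$
where $z_t\in\mathbb R^{d_z}$ and $n=p+(q+1)d_z$. We observe $(y_t,x_t)$ for $t=1,\dots,T$ and write $y=X\beta_0+\varepsilon$. The columns of $X$ are $X_j$, and $\widehat\Sigma=X'X/T$. The support $S$ of $\beta_0$ has $s\ge1$ elements, and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. We write $|\cdot|_\tau$ for vector norms, $\|\cdot\|_\tau$ for $L^\tau$ norms and $\|\cdot\|$ for the operator norm.

**Assumption** (Data Generating Process). *The DGP may change with $T$, but the constants $d>1$, $K<\infty$ and $\kappa\in(0,1)$ do not.*

- *(A1) $y_t$ is the causal solution of (1), and $(1-\sum_i\phi_{0i}L^i)^{-1}=\sum_{i\ge0}\gamma_iL^i$ with $\sum_i|\gamma_i|\le K$.*
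- *(A2) $z_t=\sum_{i\ge0}\Psi_i\eta_{t-i}$, where $\|\Psi_i\|\le K\kappa^i$, $\mathbb E\eta_t=0$, and $\|\mathbf c'\eta_t\|_{2d}\le K|\mathbf c|_2$ for all $\mathbf c$.*
- *(A3) $\|\varepsilon_t\|_{2d}\le K$ and $\mathbb E(\varepsilon_t|\mathcal G_t)=0$, where $\mathcal G_t=\sigma(\eta_{t-i},\varepsilon_{t-1-i}:i\ge0)$.*
- *(A4) $\zeta_t=(\eta_t',\varepsilon_t)'$ is covariance stationary and strongly mixing, with $\alpha(k)\le K\kappa^k$.*
- *(A5) $\sum_i|\theta_{0i}|_2\le K$ and $p\le T$.*
- *(A6) The smallest eigenvalue of $\Sigma=\mathbb Ex_tx_t'$ is at least $1/K$.*

These are the conditions used by MM. We have made explicit the uniform constants and the joint mixing on which their proofs rely. In particular, their GARCH specifications are covered when, for example, the errors are independent of $\{\eta_t\}$.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$. We write $A\ll B$ if $A\le T^{-\delta}B$ for some fixed $\delta>0$ and all large $T$. Finally, $A\prec B$ means that $\Pr(A>T^\epsilon B)\to0$ for every $\epsilon>0$.

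## 3. Results

Up to a rescaling of the penalties, the estimator of MM is
$$\widehat\beta_I\in\arg\min_\beta\ \tfrac12|y-X\beta|_2^2+\lambda_I|\beta|_1,\qquad
\widehat\beta\in\arg\min_\beta\ \tfrac12|y-X\beta|_2^2+\lambda\sum_j\frac{|\beta_j|}{|\widehat\beta_{I,j}|},\tag{2}$$
with $\beta_j=0$ imposed when $\widehat\beta_{I,j}=0$. Let $\widehat\beta_{ols}$ be least squares on the regressors in $S$.

We say that the *oracle property* holds if, with probability tending to one and for every choice of the minimizer $\widehat\beta_I$, the minimizer $\widehat\beta$ is unique and
$$\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta_0),\qquad\sqrt T\,|\widehat\beta_S-\widehat\beta_{ols}|_2=o(1).$$
Put
$$H=T^{1/(2d)},\quad M=n^{1/(2d)},\quad D=\max(\sqrt T,H^2),\quad\chi=MH^2/\lambda_I,\quad d_*=\max(d,4).$$
The ratio $\chi$ compares the largest score that a spike can produce with the initial penalty.

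**Theorem 1.** *Under (A1)–(A6), the oracle property holds if*
$$\sqrt sD\ll\lambda_I,\qquad\sqrt sD\lambda_I/T\ll\lambda,\qquad\lambda=o\big(\beta_{\min}\sqrt{T/s}\big),\tag{R1}$$
*and*
$$\text{(a) }\chi\ll1,\qquad\text{or}\qquad\text{(b) }H^2\chi\ll\lambda\ \text{ and }\ H^2\chi^{d_*-1}\ll\lambda_I^2/T.\tag{R2}$$

To state the converse, let $n\asymp T^a$, $s\asymp T^b$ and $\beta_{\min}\asymp T^{-c}$, with $a>b\ge0$. Lemma 2 shows that necessarily $c\ge b/2$. Put $\psi=\max(1/2,1/d)$ and
$$\lambda^*=\beta_{\min}\sqrt{T/s},\qquad\lambda_I^*=\frac{T\lambda^*}{\sqrt sD},$$
$$a^*=2d\Big\{\tfrac32-\psi-\tfrac1d-b-c+\big(\tfrac12-\tfrac1d-\tfrac b2-c\big)_+\Big\}.$$

**Theorem 2.** *Suppose that $3b/2+c<3/2-2\psi$.*

*(a) Let $a<a^*$. If $d>4$, let also $a<2d\{1-(b+c)(d+1)/(d-1)\}$. Then, for small $\delta>0$, the penalties $\lambda=T^{-\delta}\lambda^*$ and $\lambda_I=T^{-2\delta}\lambda_I^*$ give the oracle property for every DGP satisfying (A1)–(A6).*

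*(b) Let $a>a^*$. There are a DGP satisfying (A1)–(A6), a $\delta>0$, and events of probability bounded away from zero on which the following holds. For all $\lambda_I,\lambda>0$ and all minimizers in (2),*
$$\operatorname{sign}(\widehat\beta)\ne\operatorname{sign}(\beta_0)\qquad\text{or}\qquad\sqrt{T/s}\;\mathbf 1'(\widehat\beta_{ols}-\widehat\beta_S)\gtrsim T^\delta.$$

*(c) Let $a>2d$. There is a DGP satisfying (A1)–(A6) for which, with probability tending to one, a relevant regressor is discarded for every $\lambda_I>0$.*

Parts (b) and (c) hold for all penalties at once, so they cover data-driven choices. For $d\le4$, parts (a) and (b) match. For example, if $2\le d\le4$, $\beta_{\min}\asymp s^{-1/2}$ and $b<1/4$, the exact exponent is
$$a^*=\max(2d-2-3db,\ 3d-4-5db).$$

**Corollary 1.** *Let $s$ and $1/\beta_{\min}$ be bounded and $n\asymp T^a$, $a>0$. If $a<\min(2d,3d-4)$, suitable penalties give the oracle property for every DGP satisfying (A1)–(A6). If $a>\min(2d,3d-4)$, there is such a DGP for which no choice of penalties does.*

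The score bound in MM uses Burkholder's inequality in a form that needs $d\ge2$, so we compare the theorems in that range. MM assume $\beta_{\min}\gtrsim s^{-1/2}$, $s=o(T^{\xi/4})$ and $s^{1/2}n=o(T^{(d-1)(1-\xi)/4})$ for some $\xi\in(0,1)$. Then $s\ll T^{1/4}$ and, as $s\le n$,
$$ns^{3d}\le s^{3(d-1)}(s^{1/2}n)^{8/3}\le T^{3(d-1)/4}\ll T^{2d-2}.$$
Thus (R1) and (R2a) hold with the penalties of Theorem 2(a), and every model they admit is covered, although the admissible penalty ranges differ. We also drop their condition $p=q=o(T^{\xi/4})$. When $n$ permits, the coefficients need only satisfy $\beta_{\min}\gg s^{3/2}/\sqrt T$.

The limit in Corollary 1 belongs to the estimator (2). Rescaling the first step removes it, as the results of Oliveira (2013) for independent data suggest.

**Proposition 1.** *Assume (A1)–(A6) with $d>2$. Let $s$ and $1/\beta_{\min}$ be bounded, and let $n\le T^a$ for any fixed $a$. Replace $|\beta|_1$ in (2) by $\sum_j\widehat\sigma_j|\beta_j|$, where $\widehat\sigma_j^2=\widehat\Sigma_{jj}$. If $H\sqrt T\ll\lambda_I$ and $H\lambda_I/\sqrt T\ll\lambda=o(\sqrt T)$, the oracle property holds.*

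## 4. Least Favourable Designs

**4.1. The design for Theorem 2(b).** Since $a>a^*$, there is a $\delta>0$ with
$$MH^2\ge T^{2\delta}\lambda_I^*\max(1,\lambda^*/H^2).\tag{3}$$
Put $\Lambda=T^\delta\lambda_I^*$ and $G=4\Lambda/H$, so that $G\le MH/2$ for large $T$. Take $p=q=0$ and $z_t=\eta_t$. Index the regressors by $S\cup\{0\}\cup P$, where $|P|=n-s-1$, and let $\beta_{0j}=\beta_{\min}$ on $S$.

We use the following mutually independent i.i.d. sequences:

- labels $U_t$, equal to 4 and to 5 with probability $1/T$ each, and otherwise uniform on $\{1,2,3\}$;
- pairs $(k_t,k_t')$, uniform over pairs of distinct elements of $P$;
- symmetric signs $\rho_t$ and $\rho_{tj}$.

The state is $W_t=6$ if $U_{t-1}=5$, and $W_t=U_t$ otherwise. Define
$$\begin{aligned}
z_{tj}&=\rho_{tj}1\{W_t=1\},\qquad j\in S,\\
z_{t0}&=2s^{-1/2}\textstyle\sum_{j\in S}z_{tj}+w_t,\qquad w_t=\rho_{t0}\big(1\{W_t=2\}+H1\{W_t=4\}\big),\\
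z_{tj}&=\rho_{tj}\big(1\{W_t=3\}+G1\{W_t=5,\,j=k_t\}+MH1\{W_t=6,\,j\in\{k_{t-1},k_{t-1}'\}\}\big),\quad j\in P,\\
\varepsilon_t&=\rho_t\big(1\{W_t\le2\}+H1\{W_t\ge4\}\big).
\end{aligned}$$

Regressor 0 violates the irrepresentable condition of Zhao and Yu (2006), and it receives a large initial coefficient when $\lambda_I$ is large. When $\lambda_I$ is small, two regressors in $P$ cancel their spikes in state 6 in order to fit the error in state 5. In either case, the second step can remove them only at the cost of a large bias. The errors here satisfy (A3) but are not of GARCH form.

**4.2. The design for Theorem 2(c).** Take any DGP satisfying (A1)–(A6) with fixed $q$ and $O(T^a)$ candidates. Its errors may be GARCH. Fix $\tau\in(2d,a)$ and add $\lceil T^a\rceil$ irrelevant series, independent of the rest. Their entries are i.i.d. and symmetric, with $\Pr(|z|>x)=x^{-\tau}$ for $x\ge1$.

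## 5. Conclusions

With $2d$ moments, the two-step adaLASSO retains the oracle property up to the exponent $\min(2d,3d-4)$, and no further in the worst case. We have not treated the boundary itself, nor shown that the BIC finds suitable penalties. For $d>4$, our bounds need not match when $s$ or $1/\beta_{\min}$ grows polynomially.

## Appendix A. Proof of Theorem 1

Put $\mu=\lambda_I/T$. Let $\Omega=0$ under (R2a), and $\Omega=H^2\chi^{d_*-1}$ otherwise. By Lemma 2, $\|\Sigma\|\lesssim1$ and $\beta_{\min}\lesssim s^{-1/2}$. Hence (R1) gives
$$\sqrt sD/T\ll\mu,\qquad s\mu\ll\beta_{\min},\qquad\lambda\le\sqrt T\le\lambda_I\le T.$$
In both cases of (R2), $\chi\le H^2$ and $H^2\chi\ll\lambda_I$. Therefore $n\le T^{2d}$, and there is a $\delta>0$ with
$$T^{2\delta}\big(\sqrt MH^2+\sqrt sD+\sqrt{T\Omega}\big)\le\lambda_I.\tag{4}$$

**Step 1: a deterministic centre.** Let $\beta^*$ minimize $\frac12(\beta-\beta_0)'\Sigma(\beta-\beta_0)+\mu|\beta|_1$, and put $\Delta=\beta^*-\beta_0$. Then $-\Sigma\Delta=\mu g$ for a subgradient $g$ of $|\cdot|_1$ at $\beta^*$. Since $g_j\Delta_j\ge0$ off $S$, we have $\Delta'\Sigma\Delta\le\mu\sqrt s|\Delta|_2$. So $|\Delta|_2\lesssim\sqrt s\mu$ and $|g|_2\lesssim\sqrt s$.

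Let $J=S\cup\{j:|g_j|>1/4\}$ and $N=J^c$. Then $|J|\lesssim s$, both $\beta^*$ and $\Delta$ vanish on $N$, and $|\Delta|_1\lesssim s\mu\to0$. The vector $u=y-X\beta^*=\varepsilon-X\Delta$ satisfies $\mathbb EX'u=\lambda_Ig$.

**Step 2: splitting the columns.** Let $m=\lceil\log^2T\rceil$. Divide the dates into consecutive blocks of length $2m$, the last possibly shorter. Appendix B constructs a decomposition
$$X_j=A_j+B_j,\qquad B_j=\bar X_j+R_j,\qquad\nu_j=1+|R_j|_1/H.$$
Here $\bar X_j$ is a truncated column. The main spike $A_j$ is supported on three blocks centred at a block $l(j)$, and $A_j=0$ for $j\in J$.

On $\mathbb R^T$ we use the norm
$$|v|_*=\max\Big\{\frac{|v|_{2d}}H,\ \max_{I\text{ an interval}}\frac{|v_I|_2}{\sqrt{|I|}+H}\Big\}.$$
It satisfies $|v|_*\le|v|_1/H$, $|v|_\infty\le H|v|_*$ and $|v|_2\le\sqrt T|v|_*$.

Fix $\epsilon>0$, small relative to $\delta$ and to the exponents implicit in (R1) and (R2). We work on the event where the bounds of Lemma 3, and the two instances of Lemma 2(b) used in Step 6, hold with the factor $T^\epsilon$. Its probability tends to one. The rest of this proof is deterministic, and $\prec$ now hides a factor $T^{C\epsilon}$ with $C$ depending only on $d$. On this event $|B_j|_*\prec\nu_j$, and the eigenvalues of $\widehat\Sigma_{JJ}$ are bounded away from zero and infinity.

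**Step 3: localization.** For a non-negative sequence $F$ indexed by blocks and extended by zero, let
$$F_l^\star=\sup_{k\ge0}\frac1{2k+1}\sum_{|i-l|\le k}F_i.$$
The Hardy–Littlewood inequality states that $|F^\star|_\tau\le C_\tau|F|_\tau$ for $\tau>1$.

**Lemma 1.** *Let $f\in\mathbb R^T$ and $r=f-\sum_{j\in N}h_jA_j$. Suppose that*
$$h_jA_j'r\ge\lambda_I|h_j|/2\quad\text{for all }j\in N.\tag{5}$$
*For each block $l$, let $Q_l\ge\max_{j\in N:\,l(j)=l}|A_j|_2/\lambda_I$, an empty maximum being zero, and put*
$$F_l=\sum_{t\in l}f_t^2,\qquad e_l=\sum_{t\in l}r_t^2+\lambda_I\sum_{j\in N:\,l(j)=l}|h_j|,\qquad\xi_l=Q_l^\star\sqrt{F_l^\star}.$$
*Call $l$ active if $l=l(j)$ for some $j\in N$ with $h_j\ne0$. For every active $l$ there is an integer $k$ with $1\le k\le C\xi_l$ and*
$$E_l:=e_{l-1}+e_l+e_{l+1}\le2\sum_{|i-l|\le k}F_i.$$
*The constant $C$ is absolute. In particular, $\xi_l\gtrsim1$ and $E_l\lesssim\xi_lF_l^\star$.*

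*Proof.* Write $Q=Q_l^\star$, $G_k=\sum_{|i-l|\le k}e_i$ and $\Phi_k=\sum_{|i-l|\le k}F_i$. Since $l$ is active, (5) and the Cauchy–Schwarz inequality give $G_1\ge(2Q)^{-2}$.

For $k\ge1$, sum (5) over the $j$ with $|l(j)-l|\le k$. The sum of the terms $h_jA_j'r$ equals $\sum_tr_t(f_t-r_t)$ over the same blocks, up to boundary terms. These involve only columns and dates whose blocks lie at distance $k$ or $k+1$ from $l$. Let $\omega_k$ be the sum of $Q_i$ over these four blocks. The boundary terms are at most $\omega_k(G_{k+1}-G_{k-1})^{3/2}$ in absolute value. Since $r_t(f_t-r_t)\le(f_t^2-r_t^2)/2$,
$$G_k\le\Phi_k+2\omega_k(G_{k+1}-G_{k-1})^{3/2}.$$

Let $k_0$ be the first $k\ge1$ with $G_k\le2\Phi_k$. It exists because the last term vanishes for large $k$. For $1\le k<k_0$ we have $G_{k+1}-G_{k-1}\ge\{G_k/(4\omega_k)\}^{2/3}$. There are two possibilities.

- If $G_{k+1}\le8G_k$, concavity gives $G_{k+1}^{1/3}-G_{k-1}^{1/3}\ge(4\omega_k)^{-2/3}/12$.
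- Otherwise, $G_{k+1}^{1/3}-G_{k-1}^{1/3}\ge G_k^{1/3}\ge(2Q)^{-2/3}$.

In both cases the increment is $\gtrsim(\omega_k+Q)^{-2/3}$. If $k_0\ge2$, the average of $\omega_k$ over $1\le k<k_0$ is at most $10Q$. Summing the increments and applying Jensen's inequality gives $k_0^3\lesssim Q^2G_{k_0}$. This also holds if $k_0=1$. Finally, $G_{k_0}\le2\Phi_{k_0}\le6k_0F_l^\star$, so $k_0\lesssim\xi_l$. $\square$

**Step 4: a bound that improves itself.** Let $\mathcal S$ be the set of $h\in\mathbb R^n$ for which $r=u-Xh$ satisfies
$$h_jX_j'r\ge\lambda_I(|\beta_j^*+h_j|-|\beta_j^*|)\quad\text{for all }j.\tag{6}$$
Define the continuous function
$$\mathcal N(h)=\max\Big\{\sum_j\nu_j|h_j|,\ \frac{T^{1/2+\delta}|Xh|_2}{\lambda_I},\ \frac{|u-Xh|_\infty}{T^\delta H}\Big\}.$$
We claim that if $h\in\mathcal S$ and $\mathcal N(h)\le1$, then $\mathcal N(h)<1$ and
$$|h_J|_2\le\mu,\qquad\lambda_I|h_N|_\infty\prec H^2\min(1,\chi),\qquad h_N=0\text{ under (R2a)}.\tag{7}$$

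For $j\in N$ we have $B_j'r=\bar X_j'u-\bar X_j'Xh+R_j'r$. By Lemma 3 and (4),
$$|B_j'r-\lambda_Ig_j|\prec D+T^{-\delta}\lambda_I+T^\delta\sqrt MH^2\lesssim T^{-\delta}\lambda_I.$$
Hence $|B_j'r|\le\lambda_I/2$. As $\beta_j^*=0$, (6) implies (5).

Apply Lemma 1 with $f=u-\sum_jh_jB_j$ and $Q_l=\max_{j\in N:\,l(j)=l}|A_j|_1\nu_j/\lambda_I$. Since $\sum_j\nu_j|h_j|\le1$, we have $|f|_*\prec1$, so $|F|_d\le2m|f|_{2d}^2\prec H^2$. Lemma 3(iv) gives $|Q|_{2d}\prec\chi/H$. By the Hardy–Littlewood and Hölder inequalities,
$$|\xi|_d\prec\chi,\qquad\sum_l\xi_l^{d_*-1}F_l^\star\le|\xi|_d^{d_*-1}|F^\star|_d\prec H^2\chi^{d_*-1}.\tag{8}$$

An active block has $1\lesssim\xi_l\prec\chi$, so there is none under (R2a). In any case, the integer in Lemma 1 satisfies $k\prec\chi\le H^2$. The interval part of the bound $|f|_*\prec1$ then gives $E_l\prec k+H^2\prec H^2$ for active $l$. This proves the statements about $h_N$ in (7). Moreover, $r=f$ outside the active blocks and their neighbours, so $|r|_\infty\prec H$.

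If $j\in N$, $h_j\ne0$ and $l=l(j)$, then (5) gives $\nu_j\le2Q_l\sqrt{E_l}$. Summing over active blocks, and using $\xi_l\gtrsim1$, $d_*-1\ge5/2$ and (8), we obtain
$$\lambda_I\sum_{j\in N}\nu_j|h_j|\le2\sum_{l\text{ active}}Q_lE_l^{3/2}\lesssim\sum_{l\text{ active}}\xi_l^{5/2}F_l^\star\prec\Omega,$$
$$\Big|\sum_{j\in N}h_jA_j\Big|_2^2=|f-r|_2^2\le2\sum_{l\text{ active}}(E_l+3F_l^\star)\prec\Omega.$$
Therefore $|X_Nh_N|_2\prec\sqrt\Omega+\sqrt T\,\Omega/\lambda_I\le2\sqrt\Omega$.

The right side of (6) is at least $\lambda_Ig_jh_j$. Summing over $J$ gives
$$|X_Jh_J|_2^2\le|h_J|_2\,|X_J'u-\lambda_Ig_J|_2+|X_Jh_J|_2\,|X_Nh_N|_2.$$
By Lemma 3(iii) and (4),
$$\sqrt T|h_J|_2+|Xh|_2\prec\sqrt{s/T}\,D+\sqrt\Omega\le T^{-2\delta}\lambda_I/\sqrt T.$$
Thus $|h_J|_2\le\mu$, and $\sum_j\nu_j|h_j|\prec\sqrt s\mu+\Omega/\lambda_I\le2\sqrt s\mu\ll1$. All three terms of $\mathcal N(h)$ are now below one, which proves the claim.

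**Step 5: continuity.** For $\vartheta>0$, let $h(\vartheta)$ minimize
$$\tfrac12|u-Xh|_2^2+\lambda_I|\beta^*+h|_1+\tfrac\vartheta2|h|_2^2.$$
The first-order conditions imply (6), and they do so for every minimizer at $\vartheta=0$ as well. The path $h(\vartheta)$ is continuous. It tends to zero as $\vartheta\to\infty$. As $\vartheta\to0$, it tends to the minimum-norm solution of the problem with $\vartheta=0$, whose solution set is convex.

Hence every $\widehat\beta_I-\beta^*$ is joined to zero by a path in $\mathcal S$. We have $\mathcal N(0)<1$, and by Step 4, $\mathcal N$ never equals one on $\mathcal S$. So $h=\widehat\beta_I-\beta^*$ satisfies (7).

**Step 6: the adaptive step.** Since $|\Delta|_2+\mu\ll\beta_{\min}$, we have $|\widehat\beta_{I,j}|\ge\beta_{\min}/2$ on $S$. Put $\pi_j=\operatorname{sign}(\beta_{0j})/|\widehat\beta_{I,j}|$ for $j\in S$, and define
$$\widetilde\beta_S=\widehat\beta_{ols}-(\lambda/T)\widehat\Sigma_{SS}^{-1}\pi,\qquad\widetilde\beta_{S^c}=0,\qquad\widetilde r=y-X\widetilde\beta.$$
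By (R1), $\lambda|\pi|_2=o(\sqrt T)$, so $\sqrt T|\widetilde\beta_S-\widehat\beta_{ols}|_2=o(1)$. Lemma 2(b) gives $|X_S'\varepsilon|_2\prec\sqrt sD$, and therefore
$$|\widetilde\beta-\beta_0|_2\prec\sqrt sD/T\ll\beta_{\min}.$$
Thus $\widetilde\beta$ has the correct signs, and $X_S'\widetilde r=\lambda\pi$. It remains to prove
$$|\widehat\beta_{I,j}|\,|X_j'\widetilde r|<\lambda\quad\text{for all }j\notin S.\tag{9}$$
Indeed, (9) makes $\widetilde\beta$ a minimizer. All minimizers have the same residual, so they vanish off $S$, and they coincide because $X_S$ has full rank.

For $j\in J\setminus S$, let $Z_j=X_j'\varepsilon-\Sigma_{jS}\Sigma_{SS}^{-1}X_S'\varepsilon$. By Lemma 3(iii),
$$|X_j'\widetilde r-Z_j|\prec(sD/T)\sqrt sD+\lambda|\pi|_2\lesssim D.$$
By (7), $|\widehat\beta_{I,j}|\le|\Delta_j|+\mu$. These bounds are deterministic, and their squares sum to $O(s\mu^2)$. Lemma 2(b) gives $\sum_{j\in J\setminus S}(|\Delta_j|+\mu)^2Z_j^2\prec s\mu^2D^2$. So the left side of (9) is $\prec\sqrt s\mu D\ll\lambda$.

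For $j\in N$ there is nothing to prove under (R2a). Under (R2b), note that
$$|\widetilde r|_*\prec1+\sum_{k\in S}\nu_k|\widetilde\beta_k-\beta_{0k}|\prec1+sD/T\lesssim1.$$
Lemma 3 then gives
$$|X_j'\widetilde r|\le|\bar X_j'\varepsilon|+|\bar X_j|_2|X(\widetilde\beta-\beta_0)|_2+(|A_j|_1+|R_j|_1)|\widetilde r|_\infty\prec\sqrt sD+MH^2\le\lambda_I(1+\chi).$$
By (7), the left side of (9) is $\prec H^2\min(1,\chi)(1+\chi)\le2H^2\chi\ll\lambda$. $\square$

## Appendix B. Properties of the Regressors

**Lemma 2.** *Assume (A1)–(A6).*

*(a) For $2\le\tau<2d$, $\|\mathbf c'x_t\|_\tau\le C_\tau|\mathbf c|_2$. Moreover, $\|\Sigma\|\lesssim1$ and $\beta_{\min}\lesssim s^{-1/2}$.*

*(b) For deterministic vectors $\mathbf c_j$, $\sum_j(\mathbf c_j'X'\varepsilon)^2\prec D^2\sum_j|\mathbf c_j|_2^2$.*

*Proof.* (a) We have $(y_t,z_t')'=\sum_i\Gamma_i\zeta_{t-i}$ with $\sum_i\|\Gamma_i\|\lesssim1$. By Young's convolution inequality, $\mathbf c'x_t=\sum_iY_i$, where $Y_i$ is linear in $\zeta_{t-i}$ and $\sum_i\|Y_i\|_{2d}^2\lesssim|\mathbf c|_2^2$.

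Let $\mathcal F_t=\sigma(\zeta_l:l\le t)$ and $\Pi_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. Theorem 14.2 of Davidson (1994) gives
$$\|\mathbb E(Y_i|\mathcal F_{t-i-k})\|_\tau\le6\alpha(k)^{1/\tau-1/(2d)}\|Y_i\|_{2d},\qquad k\ge1.$$
So $Y_i=\sum_{k\ge0}\Pi_{t-i-k}Y_i$. For fixed $k$, these terms are martingale differences as $i$ decreases. Burkholder's inequality gives $\|\sum_i\Pi_{t-i-k}Y_i\|_\tau\lesssim\kappa^{k(1/\tau-1/(2d))}|\mathbf c|_2$, and we sum over $k$. The case $\tau=2$ bounds $\|\Sigma\|$. Also, $s\beta_{\min}^2/K\le\|y_t-\varepsilon_t\|_2^2\lesssim1$.

(b) Let $\sigma_t^2=\mathbb E(\varepsilon_t^2|\mathcal G_t)$, so that $\|\sigma_t\|_{2d}\le K$. With probability tending to one, $\max_t\sigma_t\le T^\epsilon H$. We may therefore replace $\varepsilon_t$ by the martingale difference $\varepsilon_t1\{\sigma_t\le T^\epsilon H\}$. For small $\epsilon$, put $\varrho=\min(2,2d-2)-\epsilon$ and $\tau=4d/(2d-\varrho)<2d$. After the replacement, orthogonality and Hölder's inequality give
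$$\mathbb E(\mathbf c'X'\varepsilon)^2\le(T^\epsilon H)^{2-\varrho}\sum_t\|\mathbf c'x_t\|_\tau^2\|\sigma_t\|_{2d}^\varrho\lesssim T^{3\epsilon}D^2|\mathbf c|_2^2.$$
Sum over $j$ and apply Markov's inequality. $\square$

We now construct the decomposition of Step 2. Call a series *basic* if $v_t=\varepsilon_{t-i}$, or $v_t=\mathbf c'z_{t-i}$ with $|\mathbf c|_2=1$, for some lag $i$. Let $v^\circ=v$ in the first case. In the second, obtain $v^\circ$ by cutting the moving average in (A2) after lag $m$. Put $\bar v_t=v_t^\circ1\{|v_t^\circ|\le H\}$.

Call a series *composite* if it is a linear combination of basic series whose coefficients have bounded $\ell_1$ norm, and define $\bar v$ term by term. By (A1) and (A5), $y_t$ is composite, and we use the same representation for all its lags. Every regressor is thus composite, and so is $u_t$ when $|\Delta|_1\lesssim1$.

Let $N_z$ be the set of $j\in N$ for which $X_j$ is a lag of a coordinate of $z_t$. For $j\in N_z$ and $v=X_j$, let $l(j)$ be the block containing the first maximizer of $|v_t^\circ|$. Let $A_j$ be the restriction of $v^\circ-\bar v$ to the blocks $l(j)-1$, $l(j)$ and $l(j)+1$. For all other $j$, set $A_j=0$ and $l(j)=1$. In every case $R_j=X_j-A_j-\bar X_j$.

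**Lemma 3.** *Assume (A1)–(A6), let $n$ be at most polynomial in $T$, and let $s\mu\to0$. Then:*

*(i) $|u|_*+|\varepsilon|_*+\max_j|\bar X_j|_*\prec1$.*

*(ii) $\max_j|\bar X_j'u-\lambda_Ig_j|+\max_j|\bar X_j'\varepsilon|+\max_{j,k}|\bar X_j'\bar X_k-T\Sigma_{jk}|\prec D$.*

*(iii) $\sum_{j\in J}\nu_j^2\prec s$, $\ |X_J'u-\lambda_Ig_J|_2\prec\sqrt sD$, and $\|\widehat\Sigma_{JJ}-\Sigma_{JJ}\|\prec sD/T$.*

*(iv) $\sum_j(|A_j|_1\nu_j)^{2d}\prec nT$ and $\max_{j\in N}\nu_j\prec\sqrt M$.*

*(v) Uniformly in $j$, $X_j-\bar X_j$ is the sum of a vector with $\prec1$ non-zero entries and a vector with $\ell_1$ norm $\prec H$.*

*Proof.* We first show that, uniformly over composite $v,w$ and for all fixed $\tau<\infty$ and $\epsilon>0$,
$$\|\bar v'\bar w-\mathbb Ev'w\|_\tau\lesssim T^\epsilon D,\qquad\big\||\bar v|_*\big\|_\tau\lesssim T^\epsilon,\qquad\big\||v-\bar v|_1\big\|_2\lesssim T^\epsilon H.\tag{10}$$
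By Minkowski's inequality it suffices to consider basic series. For these, $\|v_t-v_t^\circ\|_{2d}\lesssim\kappa^m$ and $\Pr(|v_t^\circ|>H)\lesssim1/T$.

We have $|\bar v_t\bar w_t|\le H^2$ and $\sum_t\mathbb E(\bar v_t\bar w_t)^2\lesssim TH^{2(2-d)_+}=D^2$. Hölder's inequality gives $|\mathbb E(\bar v_t\bar w_t-v_tw_t)|\lesssim H^2/T$. The first bound in (10) now follows from Lemma 4.

Let $N_v=\#\{t:|v_t^\circ|>H\}$. The second part of Lemma 4 gives
$$\Big\|\sum_{t\in I}\bar v_t^2\Big\|_\tau\lesssim m(|I|+H^2),\qquad\Big\|\sum_t|\bar v_t|^{2d}\Big\|_\tau\lesssim mT,\qquad\|N_v\|_\tau\lesssim m.$$
There are at most $T^2$ intervals and $\tau$ is arbitrary, so the second bound in (10) follows. The third follows from $|v^\circ-\bar v|_1\le N_v\max_t|v_t^\circ|$, the bound $\|\max_t|v_t^\circ|\|_{2d}\lesssim H$, and Hölder's inequality.

Parts (i) and (ii) follow from (10) and a union bound with large $\tau$. Here we use $|u-\bar u|_1+|\varepsilon-\bar\varepsilon|_1\prec H$ and $|\bar X_j|_\infty\lesssim H$.

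For $j\in J$, (10) gives $\|\nu_j\|_2\lesssim T^\epsilon$, which proves the first claim of (iii). Since $|R_j'v|\le H^2\nu_j|v|_*$, parts (i) and (ii) give, uniformly over $j,k\in J$,
$$|X_j'u-\lambda_Ig_j|\prec D\nu_j,\qquad|X_j'X_k-T\Sigma_{jk}|\prec D\nu_j\nu_k.$$
Summing squares proves the rest of (iii).

Applying (10) to $y_t$ and $y_{t-T}$ gives $\sum_{t=1-T}^T|y_t-\bar y_t|\prec H$. As $p\le T$, all lags of $y$ simultaneously satisfy $|X_j-\bar X_j|_1\prec H$, and so $\nu_j\prec1$. For the other columns $v=X_j$, a union bound gives $\max N_v\prec1$ and $\max|v-v^\circ|_1\prec1$. This proves (v).

For $j\in N_z$ and $v=X_j$, let $V_j=\max_t|v_t^\circ|$. Let $V_j'$ be the maximum outside the three blocks around $l(j)$. Uniformly in $j$, $|A_j|_1\prec V_j$ and $\nu_j\prec1+V_j'/H$. Markov's inequality gives $\sum_jV_j^{2d}\prec nT$.

With probability tending to one, therefore, every $|v_t^\circ|^{2d}$ equals $Y_{tj}:=\min(|v_t^\circ|^{2d},nT^2)$. On that event,
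$$\sum_j(V_jV_j')^{2d}\le\sum_j\sum_{|t-t'|>2m}Y_{tj}Y_{t'j}.$$
By (11) below, each term has expectation at most $C+4\alpha(m)n^2T^4\lesssim1$. So $\sum_j(V_jV_j')^{2d}\prec nT^2$. Since $H^{2d}=T$, the first claim of (iv) follows. The second follows from $V_j'^2\le V_jV_j'\prec MH^2$. $\square$

## Appendix C. A Probability Bound

If $U$ and $V$ are bounded functions of a past and a future of $\{\zeta_t\}$ that are more than $m$ apart, Ibragimov's covariance inequality states that
$$|\operatorname{Cov}(U,V)|\le4\alpha(m)\|U\|_\infty\|V\|_\infty.\tag{11}$$
The next bound does not depend on the lags, which is why $p$ and $q$ may be large. Its proof uses a colouring device as in Janson (2004).

**Lemma 4.** *Fix integers $i_1,i_2$. Let $Y_t=Y_{t1}Y_{t2}$, where $Y_{tk}$ is a function of $\zeta$ on the window $[t-i_k-m,\,t-i_k]$ and $|Y_{tk}|\le L_k$. Put $L=L_1L_2$. Under (A4), for every $\tau<\infty$ and $I\subset\{1,\dots,T\}$,*
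$$\Big\|\sum_{t\in I}(Y_t-\mathbb EY_t)\Big\|_\tau\le C_\tau m\Big\{\Big(\sum_{t\in I}\mathbb EY_t^2\Big)^{1/2}+L\Big\}.$$
*If $Y_t\ge0$, then also $\|\sum_{t\in I}Y_t\|_\tau\le C_\tau m(\sum_{t\in I}\mathbb EY_t+L)$.*

*Proof.* We may take $\tau$ to be an even integer. Link two dates if a window of one lies within distance $m$ of a window of the other. Each date has $O(m)$ links, so $I$ splits into $O(m)$ classes without internal links. If the two windows of a date lie within distance $m$ of each other, merge them into one interval.

Within a class, all the resulting intervals are more than $m$ apart. Repeated use of (11) gives, for $\sum_tk_t\le\tau$,
$$\Big|\mathbb E\prod_tY_t^{k_t}-\prod_t\mathbb EY_t^{k_t}\Big|\le C_\tau\alpha(m)L^{\sum_tk_t}.$$
The $\tau$th moment of the centred sum over a class thus differs from that for independent copies by at most $C_\tau T^\tau\alpha(m)L^\tau\lesssim L^\tau$.

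For independent copies, Rosenthal's inequality bounds the $L^\tau$ norm by $C_\tau\{(\sum_t\mathbb EY_t^2)^{1/2}+L\}$. Summing over classes proves the first claim. The second follows from $\mathbb EY_t^2\le L\,\mathbb EY_t$. $\square$

## Appendix D. Proofs of the Remaining Results

The hypothesis of Theorem 2 is equivalent to $\sqrt sD\ll\lambda_I^*$. It implies $s\ll T^{1/4}$ and $\beta_{\min}\gg D/T$.

*Proof of Theorem 2(a).* Condition (R1) holds for small $\delta$. By the polynomial margins, it suffices to check (R2) at $(\lambda_I^*,\lambda^*)$. There, $a<a^*$ reads $\chi\ll\max(1,\lambda^*/H^2)$.

Suppose that (R2a) fails. Then $\lambda^*\gg H^2$, so $d>2$ and $D=\sqrt T$, and $H^2\chi\ll\lambda^*$. If $d\le4$, then $s\lambda^*\lesssim\sqrt T\le H^4$, and hence
$$H^2\chi^3\ll\lambda^{*3}/H^4\lesssim\lambda^{*2}/s=\lambda_I^{*2}/T.$$
If $d>4$, the second condition in (R2b) reads $(M/\lambda_I^*)^{d-1}\ll T^{-2(b+c)}$. This is the additional hypothesis on $a$. $\square$

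*Proof of Theorem 2(b).* We use the design of Section 4.1.

*The assumptions hold.* The process is strictly stationary and 1-dependent, and the independent signs give (A3). Khintchine's inequality, applied conditionally on the states and pairs, gives
$$\mathbb E|\mathbf c'z_t|^{2d}\lesssim|\mathbf c|_2^{2d}+\frac{(MH)^{2d}}{T|P|}\sum_{j\in P}|\mathbf c_j|^{2d}\lesssim|\mathbf c|_2^{2d}.$$
States 1 to 3 give
$$\mathbb E(\mathbf c'z_t)^2\gtrsim|\mathbf c_S+2s^{-1/2}\mathbf c_0\mathbf 1|_2^2+\mathbf c_0^2+|\mathbf c_P|_2^2\gtrsim|\mathbf c|_2^2.$$
Finally, $|\beta_0|_2=\sqrt s\beta_{\min}\lesssim1$.

*The event.* With probability tending to $e^{-2}$, states 4, 5 and 6 each occur exactly once, the last two at dates $t_0$ and $t_0+1$. Given the states, $w'\varepsilon$ is then a sum of about $T/3$ random signs plus an independent term $\pm H^2$. So $w'\varepsilon\ge D/2$ with probability bounded away from zero. By Hoeffding's inequality we may also require
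$$w'\varepsilon\le D\log T,\quad|w|_2^2\asymp T,\quad|\widehat\beta_{ols}-\beta_{\min}\mathbf 1|_\infty\le\frac{\log T}{\sqrt T},\quad\widehat\Sigma_{SS}^{-1}=3I+o(1),$$
the last in the maximum row-sum norm. We work on this event.

*Reduction to a lower bound on $\lambda$.* Write $\check\beta=\widehat\beta_I$, $r=y-X\check\beta$ and $\widetilde r=y-X\widehat\beta$. Suppose that $\widehat\beta$ has the correct signs. Then $\check\beta_j\ne0$ on $S$, $\widetilde r=\varepsilon$ outside state 1, and
$$X_j'\widetilde r=\lambda/|\check\beta_j|\quad(j\in S),\qquad|\check\beta_j|\,|X_j'\widetilde r|\le\lambda\quad(j\notin S).\tag{12}$$
The first-order conditions of the first step on $S$ read
$$\check\beta_S+(\lambda_I/T)\widehat\Sigma_{SS}^{-1}\operatorname{sign}(\check\beta_S)=\widehat\beta_{ols}-2s^{-1/2}\check\beta_0\mathbf 1.\tag{13}$$

Let $\widehat y=X_S\check\beta_S+X_0\check\beta_0$. The columns in $P$ vanish on the support of $\widehat y$, so the first-order conditions give $|\widehat y|_2^2\le\widehat y'y$. The vector $\widehat y$ lies in the span of $X_S$ and $w$, and $X_S'w=0$. Hence
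$$|\check\beta_0|\,|w|_2\le|\widehat y|_2\le|X_S\widehat\beta_{ols}|_2+|w'\varepsilon|/|w|_2,$$
and so $|\check\beta_0|\lesssim\sqrt s\beta_{\min}$. The two terms on the left of (13) have the same signs, so $|\check\beta_j|\lesssim\beta_{\min}$ on $S$. By (12),
$$\sqrt{T/s}\;\mathbf 1'(\widehat\beta_{ols}-\widehat\beta_S)=\frac\lambda{\sqrt{sT}}\sum_{j\in S}\frac{3+o(1)}{|\check\beta_j|}\gtrsim\frac\lambda{\lambda^*}.$$
It remains to show that $\lambda\gtrsim T^\delta\lambda^*$.

*Case 1: $\lambda_I\ge\Lambda$.* Here $\lambda_I\gg D\ge\sqrt T$. The entries on the right of (13) differ by at most $2T^{-1/2}\log T$, so all entries of $\check\beta_S$ have the same sign. Thus $X_0'r=\pm2\sqrt s\lambda_I+w'r$. Since $|X_0'r|\le\lambda_I$, we get $|w'r|\ge\sqrt s\lambda_I$.

Now $w'r=w'\varepsilon-\check\beta_0|w|_2^2$, so $|\check\beta_0|\gtrsim\sqrt s\Lambda/T=T^\delta\lambda^*/D$. By the first part of (12), $X_0'\widetilde r\ge w'\varepsilon\ge D/2$. The second part gives $\lambda\gtrsim T^\delta\lambda^*$.

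*Case 2: $\lambda_I<\Lambda$.* Let $k=k_{t_0}$, $k'=k_{t_0}'$ and $B=\max(|\check\beta_k|,|\check\beta_{k'}|)$. In state 3 we have $y_t=0$, and the other columns in $P$ vanish outside that state. Setting their coefficients to zero cannot lower the criterion. So the restriction of $r$ to state 3 has norm at most $2B\sqrt T$.

Choose the sign so that $X_k\pm X_{k'}$ vanishes at $t_0+1$. Since $|r_{t_0}|\ge H-GB$,
$$2\Lambda\ge|(X_k\pm X_{k'})'r|\ge G(H-GB)-4TB.$$
As $GH=4\Lambda$, this gives $B\ge2\Lambda/(G^2+4T)\gtrsim\min(H^2/\Lambda,\Lambda/T)$.

Both $|X_k'\widetilde r|$ and $|X_{k'}'\widetilde r|$ are at least $(MH-G)H\ge MH^2/2$. By (12) and (3),
$$\lambda\gtrsim\min\Big(\frac{MH^4}\Lambda,\frac{MH^2\Lambda}T\Big)\ge T^\delta\min\Big(\lambda^*,\frac{\lambda_I^{*2}}T\Big)=T^\delta\lambda^*.$$
The last step uses $\lambda_I^*\ge\sqrt sD$. $\square$

*Proof of Theorem 2(c).* In the design of Section 4.2, the added series satisfy (A2) by the Marcinkiewicz–Zygmund inequality, and the other assumptions are preserved. Choose $\delta>0$ with $\tau(1+\delta)<a$.

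Fix a date $t$. Each added series, independently and with probability at least $T^{-\tau(1+\delta)}/2$, satisfies
$$|z_{tk}|\ge T^{1+\delta}\qquad\text{and}\qquad\sum_{t'\ne t}|z_{t'k}|\le2T\,\mathbb E|z|.$$
By a union bound, every date has such a series with probability tending to one.

Let $r$ be any first-step residual, and take the series attached to a date at which $|r_t|$ is largest. Then $\lambda_I\ge|X_k'r|\ge T^{1+\delta}|r|_\infty/2$. For a given $j\in S$ we have $|X_j|_1=O_p(T)$. With probability tending to one, therefore, $|X_j'r|\le|X_j|_1|r|_\infty<\lambda_I$ for every $\lambda_I>0$. This forces $\widehat\beta_{I,j}=0$. $\square$

*Proof of Corollary 1.* For $b=c=0$, the hypothesis of Theorem 2 is $d>4/3$, and $a^*=3d-4$. If $d\le4/3$, apply part (b) with some $d'>4/3$ such that $3d'-4<a$. A DGP that satisfies the assumptions for $d'$ satisfies them for $d$. $\square$

*Proof of Proposition 1.* Lemma 3 applies because $\mu=\lambda_I/T\to0$. Fix an integer $k\ge2$, and let $\mathbf c$ be a $k$-sparse unit vector. Discard the $\prec1$ dates that Lemma 3(v) assigns to its support. Since $|\bar X\mathbf c|_\infty\lesssim H$, we get $(|\bar X\mathbf c|_2-|X\mathbf c|_2)_+\prec H$, uniformly in $\mathbf c$.

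By Lemma 3(ii), with probability tending to one, $\mathbf c'\widehat\Sigma\mathbf c\ge1/(2K)$ for all such $\mathbf c$. In particular, $\widehat\sigma_j\gtrsim1$. The transfer principle of Oliveira (2013, Lemma 5.1) states that this bound on $k$-sparse vectors implies
$$h'\widehat\Sigma h\ge\frac{|h|_2^2}{2K}-\frac{(\sum_j\widehat\sigma_j|h_j|)^2}{k-1}\quad\text{for all }h\in\mathbb R^n.\tag{14}$$

Parts (i), (ii) and (v) of Lemma 3 give, uniformly in $j$,
$$|X_j'\varepsilon|\prec D+(H+|X_j|_2)H\lesssim H\sqrt T\,\widehat\sigma_j.$$
So $|X_j'\varepsilon|\le\lambda_I\widehat\sigma_j/2$ for all $j$ with probability tending to one. Put $h=\widehat\beta_I-\beta_0$. Comparing the criterion at $\widehat\beta_I$ and at $\beta_0$ yields
$$h'\widehat\Sigma h+\mu\sum_j\widehat\sigma_j|h_j|\le4\mu\sum_{j\in S}\widehat\sigma_j|h_j|\le C\mu|h|_2,$$
where $C$ does not depend on $k$. Taking $k$ large in (14) gives $|h|_2+\sum_j\widehat\sigma_j|h_j|\lesssim\mu$.

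Define $\widetilde\beta$ and $\widetilde r$ as in Step 6 of Appendix A. As there, only (9) remains to be checked. Since $|X(\widetilde\beta-\beta_0)|_2\prec1$, we have $|X_j'\widetilde r|\prec H\sqrt T\widehat\sigma_j$. The left side of (9) is therefore $\prec H\sqrt T\mu\ll\lambda$. $\square$

## References

Adamek, R., S. Smeekes, and I. Wilms: 2023, 'Lasso inference for high-dimensional time series'. *Journal of Econometrics* **235**, 1114–1143.

Babii, A., E. Ghysels, and J. Striaukas: 2022, 'Machine learning time series regressions with an application to nowcasting'. *Journal of Business and Economic Statistics* **40**, 1094–1106.

Davidson, J.: 1994, *Stochastic Limit Theory*. Oxford University Press.

Giaquinta, M.: 1983, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press.

Han, Y. and R. Tsay: 2020, 'High-dimensional linear regression for dependent data with applications to nowcasting'. *Statistica Sinica* **30**, 1797–1827. The exponents quoted follow from Remarks 1 and 2 of the 2017 preprint, arXiv:1706.07899.

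Janson, S.: 2004, 'Large deviations for sums of partly dependent random variables'. *Random Structures and Algorithms* **24**, 234–248.

Lecué, G. and S. Mendelson: 2014, 'Necessary moment conditions for exact reconstruction via basis pursuit'. arXiv:1404.3116.

Masini, R., M. Medeiros, and E. Mendes: 2022, 'Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations'. *Journal of Time Series Analysis* **43**, 532–557.

Medeiros, M. and E. Mendes: 2016, '$\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors'. *Journal of Econometrics* **191**, 255–271.

Medeiros, M. and E. Mendes: 2017, 'Adaptive LASSO estimation for ARDL models with GARCH innovations'. *Econometric Reviews* **36**, 622–637. Also Texto para Discussão No. 637, PUC-Rio.

Oliveira, R.: 2013, 'The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties'. arXiv:1312.2903.

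She, Y. and A. Owen: 2011, 'Outlier detection using nonconvex penalized regression'. *Journal of the American Statistical Association* **106**, 626–639.

van de Geer, S.: 2018, 'On tight bounds for the Lasso'. *Journal of Machine Learning Research* **19**.

Wainwright, M.: 2009, 'Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)'. *IEEE Transactions on Information Theory* **55**, 2183–2202.

Wong, K., Z. Li, and A. Tewari: 2020, 'Lasso guarantees for $\beta$-mixing heavy-tailed time series'. *Annals of Statistics* **48**, 1124–1142.

Zhao, P. and B. Yu: 2006, 'On model selection consistency of Lasso'. *Journal of Machine Learning Research* **7**, 2541–2563.

Zou, H.: 2006, 'The adaptive lasso and its oracle properties'. *Journal of the American Statistical Association* **101**, 1418–1429.
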